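# Two squares suffice: a short proof of the Peyrl–Parrilo rounding theorem

Claude

*Autonomous unpublished manuscript*

**Keywords:** Sum of squares; Rational certificates; Semidefinite programming; Symbolic–numerical methods

**Abstract.** Peyrl and Parrilo showed how to turn an approximate Gram matrix of a rational polynomial into an exact sum of squares certificate. Suppose that the matrix is at least $\epsilon I$, with $\epsilon>0$, and lies within Frobenius distance $\delta$ of the affine space defined by the coefficient equations. Round it to a rational symmetric matrix with error at most $\tau$, and project the result onto that space. Their theorem says that the projection is positive semidefinite whenever $\tau^2+\delta^2\le\epsilon^2$. We prove this by expanding two squares and adding them. The argument needs neither eigenvalues nor the fact that projections do not increase distances. The same calculation gives positive semidefiniteness, under the same bound, when the affine space is replaced by a nonempty closed convex set.

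## 1. Introduction

Writing a polynomial as a sum of squares (SOS) proves that it is nonnegative. If the squared polynomials have rational coefficients, this proof can be checked in exact arithmetic. The Gram matrix method of Choi, Lam, and Reznick [2] reduces the search for a decomposition to finding a positive semidefinite matrix in an affine space. Numerical solvers do this only approximately, and their error cannot always be repaired: Scheiderer [10] found rational polynomials that are sums of squares over $\mathbb R$ but not over $\mathbb Q$.

Peyrl and Parrilo [9] proposed rounding the numerical matrix and then projecting it onto the affine space. Their main result [9, Proposition 8] gives an explicit error bound under which this succeeds. The procedure is implemented in Macaulay2 [3], and its bit complexity was studied by Magron and Safey El Din [8]. Cafuta, Klep, and Povh [1] extended it to noncommutative polynomials. Davis and Papp [4] obtained rational decompositions in the interior of the SOS cone by a different construction, based on dual certificates.

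The proof in [9] is already short, and it is the simplest earlier proof of the full bound that we know. It projects both the numerical matrix and its rounding. It then estimates a distance, using Pythagoras' theorem and the nonexpansiveness of the projection. Finally, it converts this estimate into a matrix inequality by means of eigenvalues. The same distance estimate, with the same proof, occurs in the theory of alternating projections [5, Lemma 4.9(a)].

Later variants use similar tools. Krick, Mourrain, and Szanto [7, Proposition 2.8] combine the triangle inequality and nonexpansiveness with the distance from a positive definite matrix to the singular ones. Henrion, Ibrahim, and Magron [6, Lemma 4.1] bound a correction matrix in the semidefinite order by its Frobenius norm.

The contributions of this note are as follows:

- We prove [9, Proposition 8], with its original hypotheses and constant, from one orthogonality relation and the nonnegativity of two squares (Theorem 3). Only the projection of the rounded matrix plays a role, and no spectral theory is used.
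- We observe that the proof of positive semidefiniteness also applies to projection onto any nonempty closed convex set (Proposition 5). If the set is given by rational intervals for the coefficients, the resulting certificate is rational.

The two expansions themselves are classical. The first underlies the "British flag theorem" on the distances from a point to the corners of a rectangle. The second is the one used in the textbook proof of the Cauchy–Schwarz inequality. Our contribution is their use in the rounding theorem.

Section 2 recalls Gram matrices and proves the two known facts that take care of rationality. Section 3 contains the new proof and the extension.

### 1.1. Notation

#### 1.1.1. Matrices

All matrices are real and symmetric. We put $\langle X,Y\rangle=\sum_{i,j}X_{ij}Y_{ij}$ and $\|X\|^2=\langle X,X\rangle$. For a vector $v$, these definitions give

$$\langle X,vv^{\mathrm T}\rangle=v^{\mathrm T}Xv,\qquad \|vv^{\mathrm T}\|^2=(v^{\mathrm T}v)^2. \tag{1}$$

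We write $X\succeq\epsilon I$ if $v^{\mathrm T}Xv\ge\epsilon$ for every unit vector $v$. A matrix with $X\succeq0$ is *positive semidefinite* (PSD).

#### 1.1.2. Polynomials

Let $x=(x_1,\dots,x_n)$. We fix a finite nonempty set of exponents $S\subset\mathbb Z_+^n$ and put $z(x)=(x^\alpha)_{\alpha\in S}$. The polynomial to be certified is

$$p(x)=\sum_{\gamma\in S+S}p_\gamma x^\gamma\in\mathbb Q[x].$$

The set $S$ is arbitrary. It may consist of all exponents up to a given degree, or be a smaller set selected by the Newton polytope of $p$.

## 2. Sums of squares and Gram matrices

Consider the affine space

$$\mathcal L=\{X \mid z(x)^{\mathrm T}Xz(x)=p(x)\}$$

of symmetric matrices indexed by $S$. Its PSD elements are the *Gram matrices* of $p$. The results of this section are known [9, Propositions 4 and 7]. We include proofs so that nothing below depends on a citation.

### 2.1. Rational Gram matrices

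**Proposition 1.** *If $p$ has a rational Gram matrix $G$, then $p$ is a sum of squares in $\mathbb Q[x]$.*

**Proof.** We show that every nonnegative rational quadratic form $q(y)$ is a sum of squares of rational linear forms. The claim then follows by taking $q(y)=y^{\mathrm T}Gy$ and $y=z(x)$.

We use induction on the number of variables, the case of no variables being trivial. Write $q=ay_1^2+2y_1\ell+r$, where $a\ge0$ and the forms $\ell$ and $r$ do not involve $y_1$. If $a=0$, nonnegativity forces $\ell=0$, and the induction hypothesis applies to $q=r$. Otherwise,

$$q=a\,(y_1+\ell/a)^2+(r-\ell^2/a).$$

The second summand is the value of $q$ at $y_1=-\ell/a$. It is therefore nonnegative, and the induction hypothesis applies to it. For the first summand, write $a=k/m$ with positive integers $k,m$, and note that $af^2$ is the sum of $km$ copies of $(f/m)^2$. □

### 2.2. Projection onto $\mathcal L$

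For $\gamma\in S+S$, let $A^\gamma$ be the matrix with ones in the positions $(\alpha,\beta)$ with $\alpha+\beta=\gamma$, and zeros elsewhere. Let $n_\gamma\ge1$ be its number of ones. Then $\langle A^\gamma,X\rangle$ is the coefficient of $x^\gamma$ in $z^{\mathrm T}Xz$, and $z^{\mathrm T}A^\gamma z=n_\gamma x^\gamma$. We state the projection formula of [9] in matrix form, as is done for one variable in [7, Lemma 2.7].

**Proposition 2.** *For a symmetric matrix $X$, put*

$$\Pi(X)=X+\sum_{\gamma\in S+S}c_\gamma A^\gamma,\qquad c_\gamma=\frac{p_\gamma-\langle A^\gamma,X\rangle}{n_\gamma}. \tag{2}$$

*Then $\Pi(X)$ is the orthogonal projection of $X$ onto $\mathcal L$. That is, $\Pi(X)\in\mathcal L$ and*

$$\langle\Pi(X)-X,\ \Pi(X)-H\rangle=0\quad\text{for all }H\in\mathcal L. \tag{3}$$

*If $X$ is rational, so is $\Pi(X)$.*

**Proof.** The coefficient of $x^\gamma$ in $z^{\mathrm T}\Pi(X)z$ is $\langle A^\gamma,X\rangle+c_\gamma n_\gamma=p_\gamma$, so $\Pi(X)\in\mathcal L$. The left side of (3) therefore equals $\sum_\gamma c_\gamma(p_\gamma-p_\gamma)=0$. Rationality is clear from (2). □

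## 3. Rounding to rational SOS decompositions

In what follows, $Q$ stands for the output of a numerical solver and $\tilde Q$ for its rounding.

### 3.1. The rounding tolerance

**Theorem 3** (Peyrl and Parrilo [9, Proposition 8]). *Let $p\in\mathbb Q[x]$ have its exponents in $S+S$, and let $\epsilon>0$ and $\delta,\tau\ge0$ satisfy $\tau^2+\delta^2\le\epsilon^2$. Let $Q$ and $\tilde Q$ be symmetric matrices, with $\tilde Q$ rational, such that*

$$Q\succeq\epsilon I,\qquad \|\Pi(Q)-Q\|\le\delta,\qquad \|\tilde Q-Q\|\le\tau.$$

*Then $G=\Pi(\tilde Q)$ is a rational PSD matrix with $p=z^{\mathrm T}Gz$, and $p$ is a sum of squares in $\mathbb Q[x]$.*

**Proof.** By Propositions 1 and 2, it suffices to show that $G\succeq0$. Take any $H\in\mathcal L$ with $\|H-Q\|\le\delta$, for instance $H=\Pi(Q)$, and put

$$E=G-Q,\qquad U=G-\tilde Q,\qquad W=G-H.$$

Then $\|E-U\|\le\tau$ and $\|E-W\|\le\delta$, while $\langle U,W\rangle=0$ by (3). For a unit vector $v$, expanding and using (1) gives

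$$0\le\|E-U-W\|^2=\|E-U\|^2+\|E-W\|^2+2\langle U,W\rangle-\|E\|^2, \tag{4a}$$

$$0\le\|E+\epsilon vv^{\mathrm T}\|^2=\epsilon^2+2\epsilon\,v^{\mathrm T}Ev+\|E\|^2. \tag{4b}$$

When the two lines are added, $\|E\|^2$ cancels. Since $\epsilon\le v^{\mathrm T}Qv$, we obtain

$$0\le\tau^2+\delta^2+\epsilon^2+2\epsilon\,v^{\mathrm T}Ev\le2\epsilon\,(\epsilon+v^{\mathrm T}Ev)\le2\epsilon\,v^{\mathrm T}Gv.\qquad\square$$

The square in (4a) has a geometric meaning. The points $\tilde Q$, $G$, $H$ are three corners of a rectangle, with the right angle at $G$. The left side $\|E-U-W\|^2$ of the identity is the squared distance from $Q$ to the fourth corner.

The conclusion of [9] for strictly feasible problems follows at once.

**Corollary 4.** *Suppose that $p\in\mathbb Q[x]$ has a real Gram matrix $Q_0\succeq\lambda I$, where $\lambda>0$. Then $\Pi(\tilde Q)$ is a rational Gram matrix of $p$ for every rational symmetric $\tilde Q$ with $\|\tilde Q-Q_0\|\le\lambda$. In particular, $p$ is a sum of squares in $\mathbb Q[x]$.*

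**Proof.** Apply Theorem 3 with $Q=Q_0$, $\delta=0$, and $\tau=\epsilon=\lambda$. A suitable $\tilde Q$ exists because $\mathbb Q$ is dense in $\mathbb R$. □

Thus the procedure succeeds whenever the solver's error in approximating $Q_0$ and the rounding error add up to at most $\lambda$. The next example shows that the two squares in the proof can vanish together, and that the constant in Theorem 3 is best possible.

**Example 1.** Let $z=(1,x,x^2)^{\mathrm T}$, let $s>0$ be rational, and take

$$p=3+3(1-s)x^2+3x^4,\qquad Q=3I,\qquad \tilde Q=\begin{bmatrix}3&0&s\\0&3-2s&0\\s&0&3\end{bmatrix}.$$

For both $Q$ and $\tilde Q$, formula (2) subtracts $s$ from the three antidiagonal entries. We may therefore take $\epsilon=3$, $\delta^2=3s^2$, and $\tau^2=6s^2$, and we find

$$\tau^2+\delta^2=s^2\epsilon^2,\qquad \Pi(\tilde Q)=\operatorname{diag}(3,\,3-3s,\,3).$$

For $s=1$ and $v=(0,1,0)^{\mathrm T}$, the squares in (4a) and (4b) are both zero. For $s>1$, the projected matrix is not PSD. Hence the hypothesis cannot be weakened to $\tau^2+\delta^2\le c\,\epsilon^2$ for any constant $c>1$.

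### 3.2. Parametrized problems

One often looks for a sum of squares in a convex family of polynomials. The admissible matrices then form a convex set, which need not be affine. The calculation above covers this case too, because it only needs $\langle U,W\rangle\le0$.

**Proposition 5.** *Let $\mathcal C$ be a nonempty closed convex set of symmetric matrices. Suppose that $Q\succeq\epsilon I$ with $\epsilon>0$, that $\|H-Q\|\le\delta$ for some $H\in\mathcal C$, and that $\|\tilde Q-Q\|\le\tau$. If $\tau^2+\delta^2\le\epsilon^2$, then the point $G$ of $\mathcal C$ nearest to $\tilde Q$ is PSD.*

**Proof.** Define $E,U,W$ as before. For $0\le t\le1$, the point $G-tW$ lies in $\mathcal C$. Its squared distance $\|U-tW\|^2$ from $\tilde Q$ is therefore smallest at $t=0$, which gives $\langle U,W\rangle\le0$. Now add (4a) and (4b) as in the proof of Theorem 3. □

The proof in [9] passes through the identity

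$$\|\Pi(\tilde Q)-Q\|^2=\|\Pi(Q)-Q\|^2+\|\Pi(\tilde Q)-\Pi(Q)\|^2.$$

For projection onto a convex set, this fails even as an upper bound for the left side. With $1\times1$ matrices, $\mathcal C=[4,6]$, $Q=3$, and $\tilde Q=5$, the left side is $4$ and the right side is $2$.

Proposition 5 does not assert that $G$ is rational, since that depends on $\mathcal C$. Here is a case where it is.

**Example 2.** Let each coefficient range over an interval with rational endpoints $l_\gamma\le u_\gamma$, so that

$$\mathcal C=\{X\mid l_\gamma\le\langle A^\gamma,X\rangle\le u_\gamma\ \text{ for all }\gamma\in S+S\}.$$

Given a rational $\tilde Q$, let $p_\gamma$ be the point of $[l_\gamma,u_\gamma]$ nearest to $\langle A^\gamma,\tilde Q\rangle$. Define $G$ by (2) with $X=\tilde Q$. Then $G$ is rational and lies in $\mathcal C$. If $c_\gamma>0$ then $p_\gamma=l_\gamma$, and if $c_\gamma<0$ then $p_\gamma=u_\gamma$. Hence, for every $H\in\mathcal C$,

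$$\langle G-\tilde Q,\ G-H\rangle=\sum_\gamma c_\gamma\bigl(p_\gamma-\langle A^\gamma,H\rangle\bigr)\le0.$$

So $G$ is the point of $\mathcal C$ nearest to $\tilde Q$. Under the hypotheses of Proposition 5, it is a rational Gram matrix of a polynomial whose coefficients lie in the prescribed intervals.

## 4. Conclusion and outlook

The rounding theorem of Peyrl and Parrilo follows from one orthogonality relation and the two expansions (4a) and (4b). The only inequalities used are the hypotheses and the nonnegativity of squares. This removes the second projection, the nonexpansiveness estimate, and the eigenvalue argument from the original proof, and it should make the theorem easy to verify in a proof assistant. As in [9], a positive margin $\epsilon$ is required. Polynomials that have only singular Gram matrices still call for other methods.

## References

[1] K. Cafuta, I. Klep, J. Povh, Rational sums of hermitian squares of free noncommutative polynomials, Ars Math. Contemp. 9 (2015) 243–259.

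[2] M.D. Choi, T.Y. Lam, B. Reznick, Sums of squares of real polynomials, in: Proc. Sympos. Pure Math., vol. 58, Amer. Math. Soc., 1995, pp. 103–126.

[3] D. Cifuentes, T. Kahle, P.A. Parrilo, Sums of squares in Macaulay2. arXiv:1812.05475, 2018.

[4] M.M. Davis, D. Papp, Dual certificates and efficient rational sum-of-squares decompositions for polynomial optimization over compact sets. arXiv:2105.11369, 2021.

[5] O. Ginat, The method of alternating projections. arXiv:1809.05858, 2018.

[6] D. Henrion, A. Ibrahim, V. Magron, Exact certification for conic optimization over quadratic modules: partitions of unity and recession directions. arXiv:2611.06315, 2026.

[7] T. Krick, B. Mourrain, A. Szanto, Univariate rational sums of squares. arXiv:2112.00490, 2021.

[8] V. Magron, M. Safey El Din, On exact Reznick, Hilbert–Artin and Putinar's representations. arXiv:1811.10062, 2018.

[9] H. Peyrl, P.A. Parrilo, Computing sum of squares decompositions with rational coefficients, Theoret. Comput. Sci. 409 (2008) 269–281.

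[10] C. Scheiderer, Sums of squares of polynomials with rational coefficients. arXiv:1209.2976, 2012.
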